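# Exact Minimax Widths of Confidence Bands for a Gaussian Varying-Coefficient Model With Scheduled Visits

Claude

*Autonomous unpublished manuscript*

Many cohorts are seen on a regular schedule whose starting point varies between subjects. We find the smallest asymptotic width, constant included, of a uniformly valid confidence band for a coefficient curve under such a design. Covariates are bounded and time invariant, and the curve has a known bound on its first or second derivative. The error is a Gaussian process with maximal variance $\rho$, no rougher than Brownian motion, plus Gaussian measurement error with variance $\tau^2$. Each of $m$ visits is attended with probability $p$, and the gap between visits exceeds the bandwidth $h$ by a power of the sample size. The width is determined by an effective variance. For punctual visits and $m\to\infty$, this equals $\tau^2+p\rho$ up to a critical growth exponent of $m$ that depends on $p\rho/\tau^2$, and is strictly smaller beyond it. If $m\to\infty$ and visits deviate randomly from the schedule on a scale $\delta\le1/m$, the value $\tau^2$ is attainable if and only if $\delta m^{1/2}/h\to\infty$. We also solve the punctual case with fixed $m$. There, under full attendance, a suitably tuned Bonferroni band that ignores the correlation is asymptotically minimax.

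KEY WORDS: Bonferroni band; Longitudinal data; Lower bound; Optimal recovery; Working independence.

## 1. INTRODUCTION

In a prospective cohort, subjects are usually asked to return at regular intervals. When time is measured from a personal event, such as infection, each subject's visits form a shifted copy of one lattice, with some visits missed. Let $Y_{ij}$ be the outcome of subject $i$ at time $t_{ij}$, and let $\mathbf X_i\in R^{k+1}$ be a covariate vector. We study simultaneous inference for $\boldsymbol\beta$ in the model

$$Y_{ij}=\mathbf X_i^T\boldsymbol\beta(t_{ij})+Z_i(t_{ij})+W_{ij},\tag{1}$$

where $Z_i$ is a subject-level process and $W_{ij}$ is measurement error.

Wu, Chiang, and Hoover (1998) constructed Bonferroni bands around a kernel estimator that ignores within-subject correlation. They noted that generalized least squares might do better, that Bonferroni bands tend to be conservative, and that the best possible width was unknown (their sec. 3 and remark 8). Their theory assumes independent visit times. Their cohort, however, had semiannual visits, and their simulation uses a randomly shifted lattice with random nonattendance. We ask how far their construction can be improved under this second design.

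Later theory has concentrated on other designs. Cai and Yuan (2011) found minimax rates for independent times and for a common grid, and Berger, Hermann, and Holzmann (2023) found sup-norm rates for a common grid. Independent times are also assumed by Zhang and Wang (2016), Kassi and Patilea (2025), and Patilea and Saidi (2026), and in the bands of Ma, Yang, and Carroll (2012) and Gu, Wang, Härdle, and Yang (2014). Lin and Carroll (2000) found working independence best within a class of kernel estimating equations. Wang (2003) showed that a different use of the correlation reduces the variance, and Chen, Fan, and Jin (2008) studied pointwise linear minimax efficiency. For independent errors, exact sup-norm constants are due to Korostelev (1993), Donoho (1994), and Bertin (2004). We know of no such constant for a shifted schedule.

The schedule matters because the subjects due at time $t$ are the same as those due one visit later. Their random effects can therefore imitate a periodic ripple in $\boldsymbol\beta$. This prevents any estimator from removing all of $Z_i$. It also makes the errors at distant times dependent, which reduces the multiplicity that a band must allow for. We determine the combined effect, and the amount of irregularity in the visit times that removes it.

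Section 2 describes the design and the estimators. Section 3 states the minimax results, and Section 4 applies them to bands. The lower and upper bounds are proved in two appendixes.

## 2. DESIGN AND ESTIMATION METHODS

### 2.1 Scheduled Visits

For $i=1,\ldots,n$ and $j=1,\ldots,m$, the scheduled and actual times are

$$s_{ij}=(j-1+U_i)/m,\qquad t_{ij}=s_{ij}+\delta e_{ij}.$$

Let $R_{ij}$ indicate attendance. We observe $U_i$, $\mathbf X_i$, and the $R_{ij}$, together with $(t_{ij},Y_{ij})$ whenever $R_{ij}=1$. Fix a smoothness order $r\in\{1,2\}$ and put

$$N=nmp,\qquad L=\frac{\log N}{2r+1},\qquad h_0=(L/N)^{1/(2r+1)}.$$

Limits are taken as $n\to\infty$. In the following conditions, only $m$ and $\delta$ may depend on $n$.

a. The $U_i$ are uniform on $[0,1)$, the $R_{ij}$ are Bernoulli($p$) with $0<p\le1$, and the $e_{ij}$ have a common symmetric density on $[-1,1]$. Also $0\le\delta\le1/m$ and $\delta\to0$. This design law is known. All of the $U_i,R_{ij},e_{ij},\mathbf X_i,Z_i,W_{ij}$ are independent.

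b. The $\mathbf X_i$ are identically distributed and bounded, and $\Omega=E(\mathbf X_i\mathbf X_i^T)$ is invertible.

c. The $Z_i$ are copies of a centered Gaussian process $Z$ on $[-1,2]$ with $E\{Z(s)-Z(t)\}^2\le C_0|s-t|$ and $\rho=\max_{[0,1]}\operatorname{var}Z(t)>0$. The $W_{ij}$ are $\mathcal N(0,\tau^2)$ with $\tau>0$. We write $\sigma^2=\rho+\tau^2$.

d. $(\log m)/L\to1-\theta$ for some $\theta\in(0,1]$.

Condition c allows random intercepts and slopes, Brownian motion, and Ornstein–Uhlenbeck processes. Condition d says that one gap between visits contains $e^{(\theta+o(1))L}$ bandwidths. For $r=2$ it lies within the case $\lambda=0$ of Wu et al., in which correlation does not enter their limiting variance.

The target is $f=\mathbf A^T\boldsymbol\beta$ for a fixed $\mathbf A\ne\mathbf 0$. Let $\omega=\mathbf A^T\Omega^{-1}\mathbf A$ and $\mathbf d=\Omega^{-1}\mathbf A/\omega$. Fix a known $c>0$ and any $B\ge c|\mathbf d|$. The class $\mathcal B$ consists of the curves on $[-1,2]$ satisfying

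$$|f^{(r)}|\le c,\qquad |\boldsymbol\beta^{(l)}|\le B\quad(l=0,\ldots,r).$$

A bound on an $r$th derivative is read as a Lipschitz bound on the preceding derivative. The cases $r=1$ and $r=2$ correspond to conditions (19) and (20) of Wu et al. We write $\|\cdot\|_\infty$ for the supremum over $\mathcal T=[\delta+1/L,\,1-\delta-1/L]$.

### 2.2 Reweighted Kernel Estimators

Let $\psi$ minimize $\int g^2$ over functions on $R$ with $g(0)=1$ and $|g^{(r)}|\le1$, and let $\Lambda=\int\psi^2$. For $r=1$, $\psi(t)=(1-|t|)_+$ and $\Lambda=2/3$. For $r=2$ the minimizer is unique, even, and compactly supported, with $\Lambda\approx1.528$ (Leonov 1997). Let $[-T,T]$ contain the support. Set $K=\psi/\int\psi$ and $K_h=h^{-1}K(\cdot/h)$. For $v>0$ define

$$h_N(v)=\left(\frac{2\omega vL}{c^2\Lambda N}\right)^{1/(2r+1)},\qquad w_N(v)=c\,h_N(v)^r.\tag{2}$$

Our estimators have the form

$$\hat{\boldsymbol\beta}(t)=\Big(\sum_{i,j}a_{ij}(t)\mathbf X_i\mathbf X_i^T\Big)^{-1}\sum_{i,j}a_{ij}(t)\mathbf X_iY_{ij},\tag{3}$$

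with value $\mathbf 0$ if the matrix is singular. We compute $\mathbf A^T\hat{\boldsymbol\beta}$ at the multiples of $\{m\lceil L/(mh)\rceil\}^{-1}$ within distance $h$ of $\mathcal T$, and interpolate linearly to obtain $\hat f$. The estimator of Wu et al. uses the weights

$$K_{ij}=R_{ij}K_h(t_{ij}-t)/(mp).$$

We use three modifications of it.

*2.2.1 Correction for Missed Visits.* Define the periodized kernel $\kappa$ and the operator $Q$ by

$$\kappa(u)=m^{-1}\sum_{l\in\mathbb Z}K_h(u+l/m),\qquad QF(u)=EF(u+\delta e_{11}).$$

Let $H=m^{-1/3}$. Let $I$ be $[t+H,t+2H]$ if $t\le1/2$ and $[t-2H,t-H]$ otherwise, and put $b_{ij}=R_{ij}1\{t_{ij}\in I\}/(mpH)$. With $K_{i\cdot}=\sum_jK_{ij}$, take

$$a_{ij}=K_{ij}-\{K_{i\cdot}-Q\kappa(s_{i1}-t)\}b_{ij}.\tag{4}$$

This applies the augmented inverse probability weighting of Robins, Rotnitzky, and Zhao (1994), with nearby visits predicting a missed outcome.

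*2.2.2 Correction Using Irregular Times.* When $\delta>0$, let $m_*=m\min(1,\delta^2/h_0^2)$ and $\eta=m_*^{2/3}/m$, and use $H=m_*^{-1/3}$ instead. Put

$$F=\sum_{l\ge0}(1+\eta)^{-l-1}Q^{2l+1}\kappa,\qquad q_{ij}=F(s_{ij}-t)-QF(t_{ij}-t),$$

and take

$$a_{ij}=K_{ij}-\{K_{i\cdot}-Q\kappa(s_{i1}-t)\}b_{ij}-b_{ij}q_{ij}.\tag{5}$$

The last term adds no bias. Because $(1-Q^2)F=Q\kappa-\eta F$, it cancels most of the total weight that (4) places on $Z_i$.

*2.2.3 A Fixed Number of Visits.* Suppose that $m$ is fixed and $\delta=0$. Let $\Sigma(u)$ be the $m\times m$ error covariance matrix given $U_i=u$. For an attendance pattern $R$, let $\Sigma_R^-(u)$ be the inverse of the attended submatrix, padded with zeros. Put

$$\mathbf J(u)=E\,\Sigma_R^-(u).$$

Given a pilot $\tilde{\boldsymbol\beta}$, let $\tilde{\mathbf Y}_i=(\mathbf X_i^T\tilde{\boldsymbol\beta}(s_{ij}))_{j\le m}$ and

$$\mathbf Y_i^*=\tilde{\mathbf Y}_i+\mathbf J(U_i)^{-1}\Sigma^-_{R_i}(U_i)(\mathbf Y_i-\tilde{\mathbf Y}_i).\tag{6}$$

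This involves only observed outcomes. We apply (3) to the $Y^*_{ij}$ with $a_{ij}=K_h(s_{ij}-t)/m$. If $p=1$, then $\mathbf Y_i^*=\mathbf Y_i$ and we recover the estimator of Wu et al.

### 2.3 Bandwidth Choice

Each theorem below uses $h\sim h_N(v)$ for the value $v$ that it specifies. The covariance and $\Omega$ need not be known. Appendix B.5 estimates the required quantities from $\lfloor n/L\rfloor$ held-out subjects, with no effect on the limits.

## 3. EXACT MINIMAX WIDTHS

We call $v$ a *lower value* if, for every $\epsilon>0$ and every sequence of estimators, including those that know the covariance and $\Omega$,

$$\inf_{\boldsymbol\beta\in\mathcal B}P_{\boldsymbol\beta}\{\|\hat f-f\|_\infty\le(1-\epsilon)w_N(v)\}\to0.$$

We say that $\hat f$ *attains* $v$ if, for every $\epsilon>0$,

$$\inf_{\boldsymbol\beta\in\mathcal B}P_{\boldsymbol\beta}\{\|\hat f-f\|_\infty\le(1+\epsilon)w_N(v)\}\to1.$$

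An attained lower value is the *effective variance*.

For $\varrho\ge0$, let $v_\theta(\varrho)$ be the maximum of $(\varrho^{1/2}y_1+\tau y_2)^2$ over $y_1,y_2\ge0$ with $y_1^2\le\theta$ and $y_1^2+y_2^2\le1$. Explicitly,

$$v_\theta(\varrho)=\begin{cases}\tau^2+\varrho,&\theta\ge\varrho/(\tau^2+\varrho),\\[2pt] \{(\theta\varrho)^{1/2}+\tau(1-\theta)^{1/2}\}^2,&\theta<\varrho/(\tau^2+\varrho).\end{cases}\tag{7}$$

Taking $y_1$ small shows that $v_\theta(\varrho)>\tau^2$ whenever $\varrho>0$.

**Theorem 1.** Suppose that conditions a–d hold, $m\to\infty$, and $m\delta^2/h_0^2\to0$. Then the effective variance is $v_\theta(p\rho)$, and the weights (4) attain it.

*Proof.* See Appendixes A.2, B.2, and B.3.

**Theorem 2.** Suppose that conditions a–d hold and $m\to\infty$. Then $\tau^2$ is a lower value. Some estimator attains it if and only if $m\delta^2/h_0^2\to\infty$, and in that case the weights (5) do so.

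*Proof.* See Appendixes A.2, A.3, B.2, and B.3.

**Theorem 3.** Suppose that conditions a–c hold, $m$ is fixed, and $\delta=0$. Here $\tau=0$ is allowed if $\Sigma(u)$ is invertible for all $u\in[0,1]$. Then the effective variance is

$$v=p\max_{0\le u\le1}\ \max_{j\le m}\ \{\mathbf J(u)^{-1}\}_{jj},\tag{8}$$

and the estimator based on (6) attains it. If $p=1$, then $v=\sigma^2$.

*Proof.* See Appendixes A.4 and B.4.

*Remark 1.* The error of our estimator in Theorem 1 has two levels. The part due to $Z$ nearly repeats from one visit to the next, so it has about $h^{-\theta}$ distinct values. The part due to $W$ has about $h^{-1}$. These counts give the two constraints that define (7). The same optimization gives the ground-state energy of the two-level random energy model of Derrida (1985). The lower bound shows that it governs all estimators, including nonlinear ones.

*Remark 2.* The variance reduction of Wang (2003) is governed by diagonal entries of the inverse covariance matrix. The analogue here would be $p/\mathbf J_{jj}$, the variance available if the curve were known at the other visits. Formula (8) contains $p(\mathbf J^{-1})_{jj}$ instead. Under full attendance, this removes the whole gain.

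*Remark 3.* The threshold $h_0/m^{1/2}$ in Theorem 2 is of smaller order than the bandwidth, which is itself of smaller order than the gap between visits. Thus deviations too small for the kernel to resolve can lower the effective variance to $\tau^2$.

## 4. CONSEQUENCES FOR CONFIDENCE BANDS

Let $v$ be the effective variance and fix $\epsilon>0$. For an estimator that attains $v$, the band $\hat f\pm(1+\epsilon)ch^r$ has coverage tending to 1 uniformly over $\mathcal B$.

Conversely, take any band with coverage at least $1-\alpha$ over $\mathcal B$. Its width may be random and may vary with $t$. Applying the lower bound to its midpoint shows that, for some $\boldsymbol\beta\in\mathcal B$, its largest half-width exceeds $(1-\epsilon)w_N(v)$ with probability at least $1-\alpha-o(1)$. Hence $w_N(v)$ is the minimax half-width at every fixed level.

For comparison, let $\delta=0$ and use the weights $K_{ij}$ with $h=h_N(\sigma^2)$. Adding the worst-case bias to the Bonferroni allowance gives half-width $\{1+o(1)\}w_N(\sigma^2)$, by Lemmas B.1 and B.2. This is a uniformly valid version of the band of Wu et al. The best possible band is narrower by exactly the factor $(v/\sigma^2)^{r/(2r+1)}$. In particular, when $p=1$ and $m\to\infty$, the Bonferroni band is asymptotically minimax if and only if

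$$\lim\frac{\log m}{\log N}\le\frac{1}{2r+1}\cdot\frac{\tau^2}{\sigma^2}.$$

Table 1 gives some values of the factor.

*Table 1. Limiting Ratio of Minimax Width to Bonferroni Width When $r=2$, $\rho=.8\sigma^2$, and $m\to\infty$*

| Design | $\theta=1$ | $\theta=.5$ | $\theta=.2$ |
|---|---|---|---|
| Punctual, $p=1$ | 1.00 | .96 | .84 |
| Punctual, $p=.4$ | .77 | .77 | .71 |
| $m\delta^2/h_0^2\to\infty$, any $p$ | .53 | .53 | .53 |

*Remark 4.* These are first-order limits, and convergence may be slow. We do not treat time-dependent covariates or bandwidths comparable to the gap between visits. When $m\delta^2/h_0^2$ has a finite positive limit, we prove that $\tau^2$ cannot be attained but do not find the exact constant.

## APPENDIX A: LOWER BOUNDS

Throughout the appendixes, $n$ is large and $C$ denotes a constant that may change between occurrences. We write $x_i=\mathbf X_i^T\mathbf d$, so that $Ex_i^2=1/\omega$. For $h\asymp h_0$, condition d gives $mhL\to0$; a fixed $m$ satisfies that condition with $\theta=1$. For bounded $G$,

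$$E\sum_jR_{ij}G(s_{ij},e_{ij})=mp\int_0^1EG(s,e_{11})\,ds.\tag{A.1}$$

In particular, a subject's attended times have intensity $mp$ on $[\delta,1-\delta]$.

### A.1 Random Signs

**Lemma A.1.** Let $\xi$ be a uniform random sign. Given $\xi$, let a block of data have law $\mathcal N(\xi\boldsymbol\mu,\Gamma)$, and call $D=\boldsymbol\mu^T\Gamma^{-1}\boldsymbol\mu$ its energy. One can construct an event, independent of $\xi$ and of probability $2\Phi(-D^{1/2})$, given which the block is independent of $\xi$.

*Proof.* The minimum of the two densities has mass $2\Phi(-D^{1/2})$. On the event, draw the block from the normalized minimum. Otherwise draw it from the normalized remainder of its density. ∎

On this event we call $\xi$ *erased*. If $D\le\{2\gamma+o(1)\}L$, the erasure probability is at least $e^{-(\gamma+o(1))L}$. For independent pairs of signs and blocks we make the construction independently. Given all blocks and erasure events, the erased signs are then independent and uniform.

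Following Korostelev (1993), we use priors built from bumps with random signs. In each case $h=h_N(v)$ and $\boldsymbol\beta=\mathbf df$, where $f$ is a sum of disjointly supported translates of $\psi(\cdot/h)$ with coefficients at most $ch^r$ in absolute value. Then $\boldsymbol\beta\in\mathcal B$, $\mathbf A^T\boldsymbol\beta=f$, and $\mathbf X_i^T\boldsymbol\beta=x_if$. By (2),

$$(ch^r)^2Nh\Lambda/\omega=2vL.\tag{A.2}$$

We condition on all of the $U_i,R_{ij},e_{ij},\mathbf X_i$. Each design sum used below is a sum over subjects of independent, bounded, nonnegative terms, and has mean of order $Nh$. There are $O(N)$ such sums. By Bernstein's inequality, with probability tending to 1 they all lie within a factor $1+o(1)$ of their means. We work on that event.

### A.2 A Two-Level Prior

**Proposition A.1.** Assume conditions a–d, $m\to\infty$, and $\nu=\limsup m\delta^2/h_N(\tau^2)^2<\infty$. There is a constant $C_1$, not depending on $\nu$, such that $v=v_\theta(\varrho)$ is a lower value, where $\varrho=p\rho/(1+C_1\nu)$.

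With $\nu=0$ this is the lower bound of Theorem 1. Applied along a subsequence, it gives the necessity statement of Theorem 2, because $v_\theta(\varrho)>\tau^2$.

*Proof.* **The prior.** Fix $\epsilon\in(0,1)$. Let $(y_1,y_2)$ be $1-\epsilon$ times a maximizer in the definition of $v_\theta(\varrho)$. Then

$$y_1^2<\theta,\qquad y_1^2+y_2^2/(1-\epsilon)<1.\tag{A.3}$$

Put $\mu_1=ch^ry_1(\varrho/v)^{1/2}$ and $\mu_2=ch^ry_2\tau/v^{1/2}$, so that $\mu_1+\mu_2=(1-\epsilon)ch^r$.

Let $t^*$ maximize $\operatorname{var}Z(t)$ on $[0,1]$, and set $g(t)=\operatorname{cov}\{Z(t),Z(t^*)\}/\rho$. Then $g(t^*)=1$, $|g|\le1$ on $[0,1]$, and $|g(s)-g(t)|^2\le C|s-t|$. Choose $t_1\in(0,1)$ with $g(t_1)>1-\epsilon$.

Let $M=\lfloor\{(2T+2)mh\}^{-1}\rfloor$ and $m_0=\lceil m/L\rceil$. Then

$$M=e^{(\theta+o(1))L},\qquad m_0=e^{(1-\theta+o(1))L},\qquad m_0=o(m).$$

For $1\le u\le M$ and $l\in\mathbb Z$, let cell $(u,l)$ be the open interval of radius $(T+1)h$ about

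$$z_{ul}=t_1+(2u-1)(T+1)h+l/m.$$

The cells are disjoint. Call $l$ *special* if $0\le l<m_0$. Let $g_{ul}$ be the value of $g$ at the point of $[0,1]$ nearest to $z_{ul}$. For special $l$, we have $z_{ul}\in\mathcal T$ and $g_{ul}\ge1-\epsilon$.

Take independent uniform signs $\xi_u$ and, for special $l$, $\xi_{ul}$. Set $\xi_{ul}=0$ for other $l$, and let

$$f(t)=\sum_{u,l}(\mu_1\xi_ug_{ul}+\mu_2\xi_{ul})\,\psi\{(t-z_{ul})/h\}.$$

**Separating the signs.** Put subject $i$ in group $u$ if $s_{i1}$ lies in a cell $(u,l)$ for some $l$. All of that subject's scheduled times then lie in cells of group $u$, at the same offset from their centers. For $s_{ij}$ in cell $(u,l)$, write

$$\psi_i=\psi\{(s_{ij}-z_{ul})/h\},\qquad\psi_{ij}=\psi\{(t_{ij}-z_{ul})/h\},$$

and $\Delta_{ij}=g_{ul}\psi_{ij}-g(t_{ij})\psi_i$. Since $\delta=o(h)$, a visit can meet only the bump of the cell in which it was scheduled. Subjects in no group carry no information about the signs. Since $\psi$ is bounded and Lipschitz,

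$$\Delta_{ij}^2\le C(\delta^2/h^2+h).\tag{A.4}$$

The process $Z_i^\perp=Z_i-Z_i(t^*)g$ is independent of $Z_i(t^*)$. In special cells, split $W_{ij}=W'_{ij}+W''_{ij}$ into independent centered Gaussian parts with variances $\epsilon\tau^2$ and $(1-\epsilon)\tau^2$. In other cells, put $W'_{ij}=W_{ij}$ and $W''_{ij}=0$. For each subject in group $u$, reveal $Z_i^\perp$ and the following variables, the last two at attended visits:

$$\begin{aligned}O_i&=\mu_1\xi_ux_i\psi_i+Z_i(t^*),\\ O'_{ij}&=\mu_1\xi_ux_i\Delta_{ij}+W'_{ij},\\ O''_{ij}&=\mu_2\xi_{ul}x_i\psi_{ij}+W''_{ij}.\end{aligned}$$

These determine the data, because $Y_{ij}=Z_i^\perp(t_{ij})+g(t_{ij})O_i+O'_{ij}+O''_{ij}$. Each sign now has its own independent Gaussian block. The block of $\xi_u$ consists of the $O_i$ and $O'_{ij}$ of group $u$. The block of $\xi_{ul}$ consists of the $O''_{ij}$ of cell $(u,l)$.

**Energies.** The sum of $x_i^2\psi_i^2$ over a group has mean $nmh\Lambda/\omega$, and a group has at most $Cnmh$ members. By (A.4) and $h\ge h_N(\tau^2)$, the variables $O'_{ij}$ contribute energy at most

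$$C\mu_1^2\,nmh\,(m+m_0/\epsilon)(\delta^2/h^2+h)\le\mu_1^2\,nmh\,\{C\nu+o(1)\}.$$

Here $C$ does not depend on $\nu$, $v$, or $\epsilon$. Choosing $C_1$ accordingly and using (A.2), the energy of $\xi_u$ is at most

$$\frac{\mu_1^2Nh\Lambda}{p\rho\,\omega}\{1+C_1\nu+o(1)\}=\{2y_1^2+o(1)\}L.$$

By (A.1), the sum of $R_{ij}x_i^2\psi_{ij}^2$ over a special cell has mean $Nh\Lambda/\omega$. So the energy of $\xi_{ul}$ is $\{2y_2^2/(1-\epsilon)+o(1)\}L$.

**Conclusion.** Call group $u$ *ambiguous* if $\xi_u$ and at least one special $\xi_{ul}$ are erased. Groups are ambiguous independently. Since $1-(1-a)^{m_0}\ge\frac12\min(1,m_0a)$ for $0\le a\le1$, the expected number of ambiguous groups is at least

$$\exp\Big[\Big\{\theta-y_1^2-\Big(\frac{y_2^2}{1-\epsilon}-1+\theta\Big)_+-o(1)\Big\}L\Big].$$

By (A.3) this diverges, so the number of ambiguous groups tends to infinity in probability.

In each ambiguous group take the first erased $\xi_{ul}$. Given the revealed variables and the erasure events, $(\xi_u,\xi_{ul})$ is uniform on four values. Two of these give $f(z_{ul})=\pm(\mu_1g_{ul}+\mu_2)$. Hence any estimator errs at $z_{ul}$ by at least $(1-\epsilon)^2w_N(v)$ with conditional probability at least $1/4$. These events are conditionally independent across groups. The prior-averaged probability of avoiding them all therefore tends to 0. As $\epsilon$ is arbitrary, $v$ is a lower value. ∎

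### A.3 The Lower Value in Theorem 2

Let $v=\tau^2$, fix $y\in(0,1)$, and reveal every $Z_i$. Place $e^{(1+o(1))L}$ disjoint bumps in $[1/4,3/4]$, with independent uniform coefficients $\pm ych^r$. A subject has at most four visits in any one bump. By (A.1) and (A.2), each sign has its own block, with energy $\{2y^2+o(1)\}L$. The number of erased signs thus tends to infinity in probability. Each causes an error of at least $yw_N(v)$ with conditional probability at least $1/2$, independently of the others. Let $y\uparrow1$. ∎

### A.4 The Lower Value in Theorem 3

The matrix $\mathbf J(u)$ is continuous, and it is positive definite because $\mathbf J(u)\ge p^m\Sigma(u)^{-1}$. Let $(u^*,j^*)$ give the maximum in (8). Let $\mathbf g$ be column $j^*$ of $\mathbf J(u^*)^{-1}$, divided by its $j^*$th entry. Then $g_{j^*}=1$ and $\mathbf g^T\mathbf J(u^*)\mathbf g=p/v$. The Cauchy–Schwarz inequality and maximality give $|g_j|\le1$ for all $j$.

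Fix $y\in(0,1)$ and a nondegenerate closed interval $\mathcal U\subset(0,1)$ on which $\mathbf g^T\mathbf J(u)\mathbf g\le p/(vy)$. Choose $e^{(1+o(1))L}$ disjoint intervals $z_l\pm Th$ in $\mathcal U/m$, and let

$$f(t)=ych^r\sum_l\xi_l\sum_{j=1}^mg_j\,\psi\Big\{\frac{t-z_l-(j-1)/m}{h}\Big\}.$$

The block of $\xi_l$ consists of the subjects with $|s_{i1}-z_l|<Th$. Its energy is

$$(ych^r)^2\sum_ix_i^2\,\psi^2\{(s_{i1}-z_l)/h\}\,\mathbf g^T\Sigma^-_{R_i}(U_i)\mathbf g\le\{2y+o(1)\}L,$$

by (A.2). The argument of Appendix A.3, applied at the points $z_l+(j^*-1)/m$, completes the proof. ∎

## APPENDIX B: UPPER BOUNDS

Until Appendix B.5, $h$ is any deterministic sequence with $h\sim h_N(v)$. All bounds are uniform over grid points and over $\mathcal B$. We write $\|K\|^2=\int K^2$.

### B.1 Two Lemmas

The first lemma is the optimal recovery relation used by Donoho (1994). We include its proof.

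**Lemma B.1.** We have $\Lambda\|K\|^2=\{2r/(2r+1)\}^2$. If $|f^{(r)}|\le c$, then

$$\Big|\int K_h(s-t)f(s)\,ds-f(t)\Big|\le\frac{ch^r}{2r+1}.$$

*Proof.* A function with $|g^{(r)}|\le1$ on $[-T,T]$ has a compactly supported extension satisfying the same bound. By convexity and the minimality of $\psi$, every such $g$ therefore satisfies

$$\int\psi\,\{g-g(0)+1\}\ge\Lambda.$$

For $g=a^r\psi(\cdot/a)$ equality holds at $a=1$. Differentiating there gives $r\Lambda+\Lambda/2=r\int\psi$, which is the first claim. The display now reads $g(0)-\int Kg\le1/(2r+1)$. Apply this to $\pm g$ and rescale. ∎

**Lemma B.2.** Fix $\gamma>0$ and $v'\ge0$. For each $t$ in a set of at most $e^{(\gamma+o(1))L}$ points, let $\zeta_1(t),\ldots,\zeta_n(t)$ be iid and centered. Suppose that, uniformly in $t$,

$$E\exp\{h|\zeta_1(t)|/C\}\le2,\qquad E\zeta_1(t)^2\le\{v'+o(1)\}\frac{\omega\|K\|^2}{mph}.$$

Then

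$$\max_t\Big|\frac1n\sum_i\zeta_i(t)\Big|\le\frac{2r}{2r+1}\Big(\frac{\gamma v'}{v}\Big)^{1/2}w_N(v)+o_p(h^r).$$

*Proof.* Truncate at $C'L/h$ with $C'$ large. With probability tending to 1 no term changes, and the means change by $o(h^r)$. Fix $v''>v'$ and put

$$x=\{2\gamma v''L\omega\|K\|^2/(Nh)\}^{1/2}\asymp h^r.$$

The range term in Bernstein's inequality is $O(Lx/h)$, which is $o\{1/(mh)\}$ because $Lmh^r\to0$. The probability of a deviation above $x$ at one point is thus at most $2\exp[-\gamma v''L/\{v'+o(1)\}]$. The sum of these probabilities tends to 0. Use (2) and Lemma B.1, and let $v''\downarrow v'$. ∎

### B.2 A General Upper Bound

Call a random function $V$ *regular* if it is independent of $(U_i,R_{ij},e_{ij})_j$ and satisfies $EV(s)^2\le C$ and $E\{V(s)-V(s')\}^2\le C|s-s'|$. Appendix B.3 verifies the following properties, with $p_*=p$ for (4) and $p_*=0$ for (5).

1. $\sum_j|a_{ij}|\le C/h$, and $E\sum_ja_{ij}g(t_{ij})=\int K_h(s-t)g(s)\,ds$ for all bounded $g$.

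2. $E\sum_ja_{ij}^2=\{1+o(1)\}\|K\|^2/(mph)$.

3. There is a function $\kappa^*$ of period $1/m$ with $|\kappa^*|\le C/h$ and $E\kappa^*(s_{i1}-t)^2\le\{p_*+o(1)\}\|K\|^2/(mph)$, such that, uniformly over regular $V$,
$$E\Big\{\sum_ja_{ij}V(t_{ij})-\kappa^*(s_{i1}-t)V(t)\Big\}^2=o\{1/(mh)\}.$$

We show here that such weights attain $v=v_\theta(p_*\rho)$. Since $v_\theta(0)=\tau^2$, this gives the upper bounds of Theorems 1 and 2.

Write $\hat{\boldsymbol\beta}(t)-\boldsymbol\beta(t)=\hat\Omega(t)^{-1}\mathbf S(t)$, where

$$\hat\Omega(t)=\frac1n\sum_{i,j}a_{ij}\mathbf X_i\mathbf X_i^T,\qquad\mathbf S(t)=\frac1n\sum_{i,j}a_{ij}\mathbf X_i\{Y_{ij}-\mathbf X_i^T\boldsymbol\beta(t)\}.$$

Property 1 gives $E\hat\Omega(t)=\Omega$ and

$$E\mathbf S(t)=\Omega\int K_h(s-t)\{\boldsymbol\beta(s)-\boldsymbol\beta(t)\}\,ds=O(h^r).$$

By properties 2 and 3, each subject's contribution has second moment $O\{1/(mh)\}$. The bounds $C/h$ on the weights and on $\kappa^*$ supply the exponential moments for Lemma B.2, here and below. Thus $\hat\Omega-\Omega$ and $\mathbf S$ are uniformly $O_p(h^r)$, and on the grid

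$$\hat f(t)-f(t)=\mathbf A^T\Omega^{-1}\mathbf S(t)+O_p(h^{2r}).\tag{B.1}$$

By Lemma B.1, the leading term has absolute mean at most $ch^r/(2r+1)$.

Let $t^\circ=\lfloor Lt\rfloor/L$ and define

$$G_1(t)=\frac\omega n\sum_ix_i\kappa^*(s_{i1}-t)Z_i(t^\circ),\qquad G_2(t)=\frac\omega n\sum_{i,j}x_ia_{ij}W_{ij}.$$

Apply property 3 to $V(s)=\mathbf X_i^T\{\boldsymbol\beta(s)-\boldsymbol\beta(t)\}+Z_i(s)$, and use $E\{Z_i(t)-Z_i(t^\circ)\}^2\le C/L$. Lemma B.2 with $v'=0$ then shows that the centered leading term of (B.1) is uniformly $G_1+G_2+o_p(h^r)$.

The grid has $e^{(1+o(1))L}$ points. However, $G_1(t)$ depends only on $t^\circ$ and on $t$ modulo $1/m$, so it takes at most $e^{(\theta+o(1))L}$ values. For $\lambda\in[0,1]$ write

$$G_1+G_2=(1-\lambda)G_1+(\lambda G_1+G_2),$$

and apply Lemma B.2 to the two parts separately. Since $G_1$ and $G_2$ are uncorrelated,

$$\max_t|G_1+G_2|\le\frac{2r}{2r+1}\,\frac{(1-\lambda)(\theta p_*\rho)^{1/2}+(\lambda^2p_*\rho+\tau^2)^{1/2}}{v^{1/2}}\,w_N(v)+o_p(h^r).$$

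In the first case of (7), take $\lambda=1$. In the second, take $\lambda^2=\theta\tau^2/\{(1-\theta)p_*\rho\}<1$. In both cases the numerator equals $v^{1/2}$. Adding the bias gives $w_N(v)+o_p(h^r)$. The grid spacing is at most $h/L$, so interpolation adds at most $c(h/L)^r$. ∎

### B.3 Verification for the Weights (4) and (5)

For functions of period $1/m$, put $\|F\|_\circ^2=m\int_0^{1/m}F^2=EF(s_{i1}-t)^2$. The operator $Q$ is a self-adjoint contraction in this norm. Since $mh\to0$,

$$\|\kappa\|_\circ^2=\|K\|^2/(mh),\qquad|\kappa|\le C/(mh).$$

Both choices of $H$ satisfy $H\to0$ and $mH\to\infty$. Call a variable *negligible* if its second moment is $o\{1/(mh)\}$.

**The weights (4).** At most four of a subject's $K_{ij}$ are nonzero, and $E\sum_jK_{ij}^2=\|K\|^2/(mph)$ by (A.1). The $b_{ij}$ are at most $C/(mH)$ and vanish outside a deterministic set of $mH+O(1)$ indices. These facts give property 2 and the bound in property 1.

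A nonzero $K_{ij}$ requires $|s_{ij}-t|\le Th+\delta$, whereas a nonzero $b_{ij}$ requires $|s_{ij}-t|\ge H-\delta$. Given $U_i$, these are disjoint sets of visits. So $K_{i\cdot}$ is conditionally independent of $\sum_jb_{ij}g(t_{ij})$. Its conditional mean is $Q\kappa(s_{i1}-t)$. The correction in (4) therefore has mean 0, and (A.1) gives property 1.

For regular $V$, the sum $\sum_jK_{ij}\{V(t_{ij})-V(t)\}$ is negligible. The number of $t_{ij}$ in $I$ is $mH+O(1)$. Hence, given $U_i$, the variable $\sum_jb_{ij}V(t_{ij})-V(t)$ has second moment $O\{H+1/(mH)\}$, and it is conditionally independent of $K_{i\cdot}$. Property 3 follows with $\kappa^*=Q\kappa$ and $p_*=p$.

**The weights (5).** Now $m_*\to\infty$, so

$$m\eta\to\infty,\qquad mH\eta\to\infty,\qquad\eta=o\{\min(1,\delta^2/h^2)\}.\tag{B.2}$$

It remains to treat the term $b_{ij}q_{ij}$. We have $|F|\le\sup|\kappa|/\eta\le C/h$. By (A.1), the substitution $z=s+\delta e$, and the symmetry of $e_{11}$,

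$$E\sum_jb_{ij}q_{ij}g(t_{ij})=\frac1H\int_Ig(z)\{EF(z-\delta e_{11}-t)-QF(z-t)\}\,dz=0.$$

This proves property 1.

Let $\phi$ be the characteristic function of $e_{11}$. On the $l$th Fourier coefficient, $Q$ acts as multiplication by $\phi_l=\phi(2\pi lm\delta)$, and the map $\kappa\mapsto F$ as multiplication by $\phi_l/(\eta+1-\phi_l^2)$. Therefore

$$Eq_{ij}^2=\|F\|_\circ^2-\|QF\|_\circ^2\le\frac{\|\kappa\|_\circ^2}{\eta},\qquad\|(1-Q^2)F\|_\circ\le\|\kappa\|_\circ.\tag{B.3}$$

It follows that $E\sum_j(b_{ij}q_{ij})^2\le C\|\kappa\|_\circ^2/(mH\eta)$, which gives property 2.

For property 3, we make four successive replacements in $\sum_jb_{ij}q_{ij}V(t_{ij})$ and bound the second moment of each change.

- Replacing $V(t_{ij})$ by $V(s_{ij})$ costs at most $C\delta Eq_{ij}^2\le C\|\kappa\|_\circ^2/(m\eta)$.
- Replacing $1\{t_{ij}\in I\}$ by $1\{s_{ij}\in I\}$ affects a deterministic set of $O(1)$ indices and costs at most $CEq_{ij}^2/(mH)^2$.
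- Given $U_i$ and $V$, the variables $R_{ij}q_{ij}/p$ are iid over $j$, with mean $\bar q_i=(1-Q^2)F(s_{i1}-t)$. Replacing them by $\bar q_i$ costs at most $CEq_{ij}^2/(mH)$.
- Replacing $(mH)^{-1}\sum_j1\{s_{ij}\in I\}V(s_{ij})$ by $V(t)$ costs $o(1)E\bar q_i^2$.

All four changes are negligible by (B.2) and (B.3), and what remains is $\bar q_iV(t)$. The approximation in property 3 thus holds with

$$\kappa^*=Q\kappa-(1-Q^2)F=\eta F.$$

Finally we show that $\|\eta F\|_\circ^2=o\{1/(mh)\}$. Fix $\epsilon>0$. The Fourier coefficients of $\eta F$ are bounded by $\int|K|$, so the indices with $|l|mh\le\epsilon$ contribute at most $C\{1+\epsilon/(mh)\}$. Because $e_{11}$ has a density, $1-\phi(x)^2\ge C^{-1}\min(1,x^2)$. For the remaining indices, $\eta/(\eta+1-\phi_l^2)$ therefore tends to 0 uniformly by (B.2), and they contribute $o(\|\kappa\|_\circ^2)$. Letting $\epsilon\downarrow0$ gives $p_*=0$. ∎

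### B.4 The Upper Bound in Theorem 3

Let $\tilde{\boldsymbol\beta}$ and $\tilde\Sigma$ be deterministic, with $\tilde{\boldsymbol\beta}-\boldsymbol\beta\to0$ and $\tilde\Sigma-\Sigma\to0$ uniformly on $[0,1]$. Use $\tilde\Sigma$ and the corresponding $\tilde{\mathbf J}$ in (6).

The matrix $\tilde{\mathbf J}^{-1}\tilde\Sigma_R^-$ averages over $R$ to the identity. Thus $E(Y^*_{ij}\mid U_i,\mathbf X_i)=\mathbf X_i^T\boldsymbol\beta(s_{ij})$ exactly. Since $\Sigma_R^-\Sigma\Sigma_R^-=\Sigma_R^-$, the conditional covariance of $\mathbf Y_i^*$ is $\mathbf J(U_i)^{-1}+o(1)$.

Each subject has at most one nonzero weight, and $E\sum_ja_{ij}^2=\|K\|^2/(mh)$. Hence (B.1) holds with $Y^*$ in place of $Y$ and with the same bias bound. The summands of its leading term have variance at most $\{v+o(1)\}\omega\|K\|^2/(mph)$. Lemma B.2 with $\gamma=1$ and $v'=v$, followed by interpolation, completes the proof. ∎

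### B.5 Unknown Covariance

Hold out $n_0=\lfloor n/L\rfloor$ subjects. Split $[0,1]$ into $\lceil L\rceil$ equal bins. In each bin, regress $Y$ on $\mathbf X$ by ordinary least squares, using the attended visits scheduled there.

After division by $n_0m$, every sum of squares or products is an average of $n_0$ iid terms with bounded variance. By Chebyshev's inequality, with probability tending to 1 all these averages lie within $n_0^{-1/4}=o(1/L)$ of their means. The fitted coefficients and residual mean squares are therefore uniformly consistent for $\boldsymbol\beta(t)$ and $\operatorname{var}Z(t)+\tau^2$.

If $m\to\infty$, half the average of $(Y_{i,j+1}-Y_{ij})^2$ over attended pairs is consistent for $\tau^2$, and subtraction gives an estimate of $\rho$. If $m$ is fixed, bin the subjects with complete attendance by $U_i$. By the same argument, their residual cross-products estimate $\Sigma(u)$ uniformly. We estimate $\Omega$ by its sample version and replace $\theta$ by $1-(\log m)/L$.

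By continuity of (2), (7), and (8), the resulting bandwidth satisfies $h/h_N(v)\to1$ in probability, uniformly over $\mathcal B$. The other $n-n_0\sim n$ subjects are independent of these estimates. Appendixes B.1–B.4 thus apply conditionally on the held-out sample. ∎
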